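# Safe and Stable Current Limiting of Voltage-Source Inverters on Arbitrary RL Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverter operated as a voltage source needs a current limiter, and a limiter that works on an infinite bus can fail when several inverters saturate together. In particular, the network can latch up, meaning that it remains in current limiting although the voltage references call for safe currents.

In this paper, we determine which local limiters avoid this failure. We use an averaged model of any number of inverters, with given voltage references and no modulation limit, on an arbitrary resistive-inductive (RL) network. A fleet of limiters is free of latch-up on every such network if and only if, in steady state, they all act only at their limits and as virtual impedances with one common angle between 0° and 90°. For each such angle we construct a safety filter that needs no network data and enforces the limit at all times. When all inverters use it, the network converges exponentially from every safe state under balanced sinusoidal sources, even in overload. The filter's compensator must also be common, since any two different ones are unstable together on some grid. Lastly, we find the exact angle mismatch that a given current headroom tolerates, both over all RL networks and over those with uniform X/R ratio and bounded coupling.

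**Keywords:** current limits, inverter networks, latch-up, interoperability, control barrier function, virtual impedance

## 1. Introduction

Power systems increasingly depend on inverters that behave as voltage sources. These devices tolerate little overcurrent, so during a fault their behavior is set by a current limiter [2]. One fault can saturate many inverters from different manufacturers. An operator therefore needs to know which limiters can be combined, preferably without reference to a particular network.

Many limiters are in use. Circular saturation of the current reference behaves as a variable resistor [3], while virtual impedance methods insert an impedance with a chosen angle [4]. The voltage deviation is smallest when this angle matches that of the passive impedance [5], which favors inductive limiting. However, inductive limiters need careful tuning even for small-signal stability [6]. Limiters can also remain saturated after a fault is cleared, a problem studied mainly for a single inverter [7, 8].

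Safety filters based on control barrier functions (CBFs) [9] enforce the limit by construction. Joswig-Jones and Zhang [1] proved that the barrier and Lyapunov constraints of such a filter are compatible for a linearized inverter on an infinite bus, and they left networks as future work. Other constraint-based designs appear in [10, 11]. For networks, [12] gives stability conditions for a modified complex droop control, and [13] constructs an energy function when all lines and limiters are purely inductive. These two works include the synchronization loop, which we do not model. However, each treats one kind of limiter and replaces the circuit dynamics by algebraic equations. To our knowledge, no necessary and sufficient condition is available for a fleet of limiters.

In this work we give such conditions for RL networks with given voltage references. Theorem 1 classifies all local limiters, whatever their internal dynamics, by whether they can latch up. Only one family with one parameter, a common impedance angle, passes on every network at every safe loading. Theorem 2 implements each angle, including the purely inductive one, by a safety filter that is globally stable with the full circuit dynamics. Theorem 3 shows that two such filters need the same dynamics as well as the same angle. Theorem 4 gives the exact tolerance to angle mismatch.

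Several tools are borrowed. Deriving a device property from stability against all environments follows converse passivity arguments [14]. Uniqueness through monotonicity goes back to [15], and our compensator plays the role of a passivity multiplier [16]. The Lyapunov argument for Theorem 2 adapts the one used by Allibhoy and Cortés for safe monotone flows [17].

Section 2 sets up the model and defines latch-up. Section 3 presents the filter and the theorems, which are proved in Section 4. Section 5 works out two examples, and Section 6 concludes.

## 2. System Model and Control Objective

### 2.1 Network Model

Three-phase signals are complex space vectors in the stationary frame. We write $\operatorname{He}X=(X+X^H)/2$, and $\mathcal Q$ for the open first quadrant of $\mathbb C$.

Inverter $k\in\{1,\dots,N\}$ applies a voltage $v_k$ behind a filter with $r_k,\ell_k>0$. Its current $i_k$ and terminal voltage $v_k^{\rm t}$ satisfy $\ell_k\dot i_k=-r_ki_k+v_k-v_k^{\rm t}$. The loop currents $x$ of the whole circuit satisfy

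$$L\dot x=-Rx+C^\top v+g(t),\qquad i=Cx,\qquad C=[\,\mathrm{Id}\ \ 0\,],\tag{1}$$

where $g$ collects the grid's voltage sources. We call (1) an *RL grid* if $L$ and $R$ are real symmetric with

$$L\succ C^\top\operatorname{diag}(\ell_k)C,\qquad R\succ C^\top\operatorname{diag}(r_k)C.$$

This covers meshed networks of lossy lines, transformers, RL loads and stiff sources, with arbitrary X/R ratios.

The inductance and impedance seen by the inverters are

$$\Lambda=(CL^{-1}C^\top)^{-1},\qquad Z(s)=\big(C(R+sL)^{-1}C^\top\big)^{-1}.$$

The inverses exist for $\operatorname{Re}s\ge0$ because $\operatorname{He}(R+sL)\succ0$. For $d\in\mathbb C^N$, the vector $x=(R+sL)^{-1}C^\top Z(s)d$ satisfies

$$Cx=d,\qquad d^HZ(s)d=x^HRx+s\,x^HLx.\tag{2}$$

Each inverter receives a reference $v_k^*$, and its limiter subtracts a correction, so that $v_k=v_k^*-w_k$. The *nominal current* $i^*$ is the response of (1) with $w=0$. By *sinusoidal* we mean a constant phasor times $e^{j\omega t}$, with $\omega>0$ fixed, and we use the same symbols for phasors. We write $z_k=r_k+j\omega\ell_k$.

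### 2.2 Safety and Latch-Up

Inverter $k$ has current limit $I_k$ and barrier function $h_k=(I_k^2-|i_k|^2)/2$. A state is *safe* if every $h_k\ge0$.

A *design* consists of a limit $I$, a filter impedance $z$, and any local limiter. We describe the limiter by its *characteristic* $\Gamma$, the set of phasor triples $(v^*,i,w)$ that it can sustain. We assume only that $|i|\le I$ on $\Gamma$ and that $\Gamma$ is invariant under a common rotation of the three phasors. The latter expresses time invariance. A *fleet* is a set of designs, and a grid built from it may contain any finite number of copies of them.

A *steady state* of the network is a solution of

$$w=-Z(j\omega)(i-i^*),\qquad (v_k^*,i_k,w_k)\in\Gamma_k\quad\text{for all }k.\tag{3}$$

A *latch-up at loading $\rho$* is a steady state with $i\ne i^*$ although $|i_k^*|\le\rho I_k$ for all $k$. Whether or not it is stable, it rules out global convergence to the nominal current.

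The *ideal limiter with angle $\psi$* has the characteristic

$$\Gamma_\psi=\{(v^*,i,w):\ |i|\le I,\ \ w=\mu e^{j\psi}i\ \text{ for some }\mu\ge0\text{ with }\mu(I-|i|)=0\}.$$

It is inactive below the limit and inserts an impedance of angle $\psi$ at the limit. The cases $\psi=0$ and $\psi=\pi/2$ are resistive and inductive limiting.

## 3. Current Limiting Safety Filters for Networks

### 3.1 Safety Filter Formulation

A *compensator* is a rational function $M_k(s)=1+C_k(s\,\mathrm{Id}-A_k)^{-1}B_k$ with $A_k$ Hurwitz and with no zeros in $\operatorname{Re}s\ge0$. Let $\xi_k$ be its state and set $\hat v_k=v_k^*-C_k\xi_k$. With a gain $\alpha_k>0$, inverter $k$ applies

$$v_k=\operatorname*{arg\,min}_{v\in\mathbb C}|v-\hat v_k|^2\quad\text{s.t.}\quad-\frac1{\ell_k}\operatorname{Re}\big[\bar i_k(v-v_k^{\rm t}-r_ki_k)\big]\ge-\alpha_kh_k.\tag{QP}$$

The constraint is the CBF condition $\dot h_k\ge-\alpha_kh_k$. The solution is $v_k=\hat v_k-\mu_ki_k$, where

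$$\mu_k=\max\big\{0,\ \operatorname{Re}[\bar i_k(\hat v_k-v_k^{\rm t}-r_ki_k)]-\alpha_k\ell_kh_k\big\}/|i_k|^2,$$

and $\mu_k=0$ if $i_k=0$. The intervention $p_k=\mu_ki_k$ drives the compensator:

$$\dot\xi_k=A_k\xi_k+B_kp_k,\qquad w_k=C_k\xi_k+p_k.\tag{4}$$

The filter uses only local measurements, which we take to be instantaneous. Starting from $\xi_k=0$, it leaves the reference unchanged until the CBF constraint binds.

For these filters, a steady state is an equilibrium in the frame rotating at $\omega$. There $\mu_kh_k=0$ and $w_k=M_k(j\omega)\mu_ki_k$. The filter is therefore an ideal limiter with angle $\arg M_k(j\omega)$.

We call a compensator $M$ *admissible* if it has real coefficients and $0\le\arg M(j\Omega)\le\pi/2$ for all $\Omega\ge0$. Every angle $\psi\in[0,\pi/2]$ is attained by

$$M_\psi(s)=\Big(\frac{s+\omega\sigma}{s+\omega/\sigma}\Big)^2,\qquad\sigma=\tan\frac{\pi-\psi}{4}.\tag{5}$$

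Indeed, its phase is nonnegative and peaks at $\Omega=\omega$ with the value $\pi-4\arctan\sigma=\psi$.

For fleets with mixed angles we also use an *offset filter*. It has parameters $\rho\in(0,1)$, $\theta_k\in\mathbb R$ and $\tau_k>0$, and one more state $\nu_k\ge0$. Put $\rho'=(1+\rho)/2$. In (QP), we replace $\hat v_k$ by $\hat v_k-\nu_ke^{j\theta_k}i_k$ and multiply the left side of the constraint by $\gamma_k=\max\{0,|i_k|/I_k-\rho'\}$. The program again subtracts a term $\mu_ki_k$ with $\mu_k\ge0$, and we use (4) with

$$p_k=(\mu_k+\nu_ke^{j\theta_k})i_k,\qquad\tau_k\dot\nu_k=\rho'(\rho'-\rho)I_k^2\mu_k-2\nu_kh_k.\tag{6}$$

In steady state $\mu_kh_k=0$ and $\dot\nu_k=0$, which is equivalent to $\mu_k=\nu_kh_k=0$. The offset filter is thus an ideal limiter with angle $\arg M_k(j\omega)+\theta_k$.

### 3.2 Limiters That Work on Every Grid

The first theorem concerns arbitrary limiters.

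**Theorem 1 (Classification).** *Consider any fleet.*

*(a) Let $0\le\rho<1$. No RL grid built from the fleet has a latch-up at loading $\rho$ if and only if there is one $\beta\in[0,\pi/2]$ such that*

$$\operatorname{Re}\Big[e^{-j\beta}\big(\overline{(i-y)}\,w+z|i-y|^2\big)\Big]\ge0\tag{7}$$

*for every design, every $(v^*,i,w)\in\Gamma$ and every $y\in\mathbb C$ with $|y|\le\rho I$.*

*(b) This holds for every $\rho<1$ if and only if there is one $\psi\in[0,\pi/2]$ such that $\Gamma\subseteq\Gamma_\psi$ for every design.*

Any design that can sustain two different values of $\arg(w/i)$ fails the test in (b). This includes a CBF filter that may move only the voltage angle, which is the actuation used in [1] for a single inverter.

Every angle allowed by Theorem 1 has a globally stable implementation.

**Theorem 2 (Global stability).** *On any RL grid, let all inverters run (QP) and (4) with the same admissible compensator and arbitrary gains $\alpha_k>0$. Let the state $\chi=(x,\xi)$ be initially safe.*

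*(a) For continuous $v^*$ and $g$, the closed loop has a unique solution for all $t\ge0$, and it remains safe.*

*(b) For sinusoidal $v^*$ and $g$ of any size, there is exactly one steady state $\chi^\circ$. It is Lyapunov stable relative to the safe set, and every safe trajectory converges to it exponentially. If $|i_k^*|\le I_k$ for all $k$, it has $i=i^*$ and $w=0$.*

*(c) If the phasors $v^*$ and $g$ are locally Lipschitz in time, and $\chi^\circ(t)$ is the steady state for their values at time $t$, then in the rotating frame*

$$|\chi(t)-\chi^\circ(t)|\le K_0e^{-\lambda_0t}+K\operatorname*{ess\,sup}_{[0,t]}\big(|\dot v^*|+|\dot g|\big).$$

*Here $K,\lambda_0>0$ depend only on the grid and the filters, and $K_0$ also depends on the initial data.*

Part (c) bounds the error of the algebraic network model by the speed at which an outer loop moves the references.

Agreement at the fundamental frequency is not enough for stability.

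**Theorem 3 (The compensator must be common).** *Take any two inverters running (QP) and (4) with admissible compensators $M_1\not\equiv M_2$. There are sinusoidal references and an RL grid, in which the two share a line to an infinite bus, for which the closed loop has an exponentially unstable steady state. If $\arg M_1(j\omega)=\arg M_2(j\omega)$, it is the only steady state.*

Hence a fleet of filters with admissible compensators is globally stable on all RL grids, for all sinusoidal sources, exactly when its compensators coincide.

### 3.3 Tolerance to Mixed Angles

Current headroom and limited coupling each permit some disagreement. For $a>0$ and $\kappa>1$, let $\mathcal G(a,\kappa)$ be the class of RL grids with $R=aL$ in which $\Lambda$ has condition number at most $\kappa$. These grids have $Z(s)=(s+a)\Lambda$ and impedance angle $\phi=\arg(a+j\omega)$.

**Theorem 4 (Exact tolerance).** *Let $0<\rho<1$. Consider the fleet of all ideal limiters, with arbitrary limits and filter impedances, whose angles lie in an interval $[\psi_0-\Delta/2,\psi_0+\Delta/2]\subseteq[0,\pi/2]$.*

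*(a) No RL grid built from this fleet has a latch-up at loading $\rho$ if and only if*

$$\Delta/2\le\arccos\rho.\tag{8}$$

*(b) No such grid in $\mathcal G(a,\kappa)$ has a latch-up at loading $\rho$ if and only if*

$$\Delta/2<\arccos\rho+\varepsilon,\qquad\varepsilon=\arcsin\Big(\frac{2\sqrt\kappa}{1+\kappa}\cos(\phi-\psi_0)\Big).\tag{9}$$

*(c) If (8) or (9) holds, each angle in the interval can be implemented by an offset filter so that the following holds for every mix of these filters on every grid of the corresponding class. Let the sources be continuous, with a nominal current satisfying $|i_k^*(t)|\le\rho I_k$ for all $k$ and $t\ge0$. Then every initially safe trajectory remains safe, and $i-i^*$ and $w$ tend to zero exponentially.*

The sources in (c) may be unbalanced or distorted. We make no stability claim for offset filters in sustained overload.

## 4. Proofs of the Theorems

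Equations (1) and (4) form a linear system

$$\dot\chi=\mathcal A\chi-\mathcal Bp+f,\qquad i=\mathcal C\chi,\qquad f=\big(L^{-1}(C^\top v^*+g),\,0\big).\tag{10}$$

The matrix $\mathcal A$ is block triangular and Hurwitz, and $\mathcal{CB}=\Lambda^{-1}$. The transfer function from $-p$ to $i$ is $G=Z^{-1}\mathbf M$, where $\mathbf M=\operatorname{diag}(M_k)$. The optimality conditions of the local programs are

$$\mu_k\ge0,\qquad\gamma_k\dot h_k+\alpha_kh_k\ge0,\qquad\mu_k(\gamma_k\dot h_k+\alpha_kh_k)=0,\tag{11}$$

where $\gamma_k=1$ and $\nu_k=0$ for a filter without offset.

We use three lemmas, which are proved in Section 4.5.

**Lemma 1 (Feasibility and safety).** *The coupled conditions (11) have a unique solution $\mu$, which is locally Lipschitz in $(\chi,\nu,f)$. The inequalities $h_k\ge0$ and $\nu_k\ge0$ are preserved along trajectories.*

**Lemma 2 (Passivity).** *Suppose $\operatorname{He}(\mathbf M^{-1}Z)(j\Omega)\succeq c\,\mathrm{Id}$ for some $c>0$ and all real $\Omega$. Then there are $P\succ0$ and $\lambda>0$ with*

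$$P\mathcal B=\mathcal C^H,\qquad\operatorname{He}(P\mathcal A)\preceq-\lambda P.$$

*The hypothesis holds on every RL grid if all $M_k$ equal one admissible $M$.*

**Lemma 3 (Bounded coupling).** *Consider a grid in $\mathcal G(a,\kappa)$ and angles with $|\beta_k-\psi_0|<\varepsilon$. Let $D$ be diagonal with $D_{kk}=e^{j(\phi-\beta_k)}/\cos(\psi_0-\beta_k)$. Then $\operatorname{He}(D\Lambda)\succ0$.*

We write $|\chi|_P^2=\chi^HP\chi$.

### 4.1 Proof of Theorem 1

*(a), sufficiency.* In a latch-up, $d=i-i^*\ne0$. By (2), (3) and the definition of an RL grid,

$$\sum_k\big(\bar d_kw_k+z_k|d_k|^2\big)=-\Big(d^HZ(j\omega)d-\sum_kz_k|d_k|^2\Big)\in-\mathcal Q.$$

The functional $\operatorname{Re}(e^{-j\beta}\,\cdot)$ is negative on $-\mathcal Q$. This contradicts (7) with $y=i_k^*$.

*(a), necessity.* Let $\mathcal K\subseteq\mathbb C$ be the convex cone generated by all the numbers $\overline{(i-y)}w+z|i-y|^2$ in (7). If $\mathcal K$ misses the open convex cone $-\mathcal Q$, some functional $\operatorname{Re}(e^{-j\beta}\,\cdot)$ is nonnegative on $\mathcal K$ and nonpositive on $-\mathcal Q$. Then $\beta\in[0,\pi/2]$ and (7) holds. It remains to construct a latch-up when $\mathcal K$ meets $-\mathcal Q$.

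Since $-\mathcal Q$ is open, it then contains a combination of generators with positive rational coefficients. By scaling, we may take the coefficients to be integers. Taking that many copies of the corresponding designs, we obtain triples $(v_k^*,i_k,w_k)\in\Gamma_k$ and points $|y_k|\le\rho I_k$ such that

$$\sum_k\bar d_k(w_k+z_kd_k)\in-\mathcal Q,\qquad d_k=i_k-y_k.$$

Choose $z_c\in\mathcal Q$ so small that $n_k=w_k+(z_k+z_c)d_k$ still satisfies $q=\sum_k\bar d_kn_k\in-\mathcal Q$. Rotate each quadruple $(v_k^*,i_k,w_k,y_k)$ so that $n_k$ is real and nonnegative. This preserves $q$ and membership in $\Gamma_k$.

Put $z_g=-1/\bar q\in\mathcal Q$, and define an RL grid by $C=\mathrm{Id}$ and

$$R+j\omega L=\operatorname{diag}(z_k+z_c)+z_g\,nn^\top.$$

This is the impedance of inverters that share a line $z_g$ through cables $z_c$ and transformers of ratios $n_k$. Since $n^\top d=\bar q$,

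$$(Z(j\omega)d)_k=(z_k+z_c)d_k-n_k=-w_k.$$

The sources $g=Z(j\omega)y-v^*$ give $i^*=y$, so (3) holds. As $q\ne0$, we have $d\ne0$, and this steady state is a latch-up.

*(b).* On $\Gamma_\psi$, for any real $\beta$,

$$\min_{|y|\le\rho I}\operatorname{Re}\big[e^{-j\beta}\,\overline{(i-y)}\,w\big]=\mu I^2\big(\cos(\psi-\beta)-\rho\big).\tag{12}$$

Also $\operatorname{Re}(e^{-j\beta}z)>0$ for $\beta\in[0,\pi/2]$. So $\beta=\psi$ gives (7) for every $\rho<1$.

Conversely, the sets of valid $\beta$ are nonempty, compact and decreasing in $\rho$. Some $\psi$ belongs to all of them, and by continuity (7) holds with $\beta=\psi$ for all $|y|\le I$. Replace $y$ by $i+t(y-i)$, divide by $t$, and let $t\downarrow0$. This gives

$$\operatorname{Re}\big[e^{-j\psi}\,\overline{(i-y)}\,w\big]\ge0\qquad\text{for all }|y|\le I.$$

If $w\ne0$, take $y=Ie^{-j\psi}w/|w|$. Then $\operatorname{Re}(\bar i\,e^{-j\psi}w)\ge I|w|$, which forces $i=y$. Hence $\Gamma\subseteq\Gamma_\psi$. ∎

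### 4.2 Proof of Theorem 2

Lemma 1 gives local existence, uniqueness and safety. Since $\operatorname{Re}(i^Hp)\ge0$, Lemma 2 gives $\frac{d}{dt}\frac12|\chi|_P^2\le|\chi|_P|f|_P$. Solutions therefore exist for all time, which proves (a).

For (b) and (c) we pass to the rotating frame. This replaces $\mathcal A$ by $\mathcal A-j\omega\,\mathrm{Id}$ and changes neither (11) nor the conclusion of Lemma 2. Define

$$U^2=|\dot\chi|_P^2+2\sum_k\alpha_k\mu_kh_k,\qquad\lambda_0=\min\{\lambda,\alpha_1/2,\dots,\alpha_N/2\}.$$

*Decay of $U$.* By Lemma 1, $\mu$ and $\dot\chi$ are locally Lipschitz in time. Almost everywhere, $\dot\mu_k(\dot h_k+\alpha_kh_k)=0$. Indeed, the second factor vanishes when $\mu_k>0$, and the nonnegative function $\mu_k$ has zero derivative at any time $t>0$ where it vanishes and is differentiable. Using this and (11),

$$\operatorname{Re}\big(\overline{\dot i_k}\,\dot p_k\big)=\mu_k|\dot i_k|^2-\dot\mu_k\dot h_k\ \ge\ \alpha_k\dot\mu_kh_k=\alpha_k\frac{d}{dt}(\mu_kh_k)+\alpha_k^2\mu_kh_k.$$

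Differentiating (10) and applying Lemma 2 gives

$$\frac{d}{dt}\frac12|\dot\chi|_P^2\le-\lambda|\dot\chi|_P^2-\sum_k\operatorname{Re}\big(\overline{\dot i_k}\,\dot p_k\big)+|\dot\chi|_P|\dot f|_P.$$

Together these yield $\frac{d}{dt}\frac12U^2\le-\lambda_0U^2+U|\dot f|_P$. Therefore

$$U(t)\le e^{-\lambda_0t}U(0)+\lambda_0^{-1}\operatorname*{ess\,sup}_{[0,t]}|\dot f|_P.\tag{13}$$

For constant $f$, the velocity $\dot\chi$ is integrable. So $\chi$ converges, and its limit is a safe equilibrium because the vector field is continuous.

*Distance to a steady state.* Let $\chi^\circ$ be any equilibrium for the present value of $f$. By (11) it is safe and $\mu_k^\circ h_k^\circ=0$. We have

$$\operatorname{Re}\big[\overline{(i_k-i_k^\circ)}\,p_k\big]\ge\tfrac12\mu_k\big(|i_k|^2-|i_k^\circ|^2\big)\ge-\mu_kh_k.$$

Exchanging the two states gives $\operatorname{Re}[\overline{(i_k^\circ-i_k)}\,p_k^\circ]\ge0$. Now take the real $P$-inner product of

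$$\dot\chi=(\mathcal A-j\omega\,\mathrm{Id})(\chi-\chi^\circ)-\mathcal B(p-p^\circ)$$

with $\chi-\chi^\circ$. For $r=|\chi-\chi^\circ|_P$ we obtain

$$\lambda_0r^2\le Ur+\sum_k\mu_kh_k\le Ur+\frac{U^2}{4\lambda_0},\qquad\text{so}\qquad r\le\frac{2U}{\lambda_0}.\tag{14}$$

The function $U$ is continuous on the safe set and vanishes at equilibria. Hence (14) gives uniqueness, and (13) with (14) gives stability, exponential convergence and (c). If the nominal current is safe, the nominal state with $\mu=0$ and $\xi=0$ is an equilibrium, so it equals $\chi^\circ$. ∎

### 4.3 Proof of Theorem 3

For real $s>0$, let $\Phi(s)$ be the continuous argument of $(M_1/M_2)(s+j\omega)$ with $\Phi(\infty)=0$. Suppose $\Phi\equiv0$. Since the coefficients are real, $M_1/M_2$ would then take equal values at $s+j\omega$ and $s-j\omega$, and would have period $2j\omega$. A periodic rational function is constant, so $M_1\equiv M_2$, contrary to assumption. We can therefore choose $s_1>0$ with $0<|\Phi(s_1)|<\pi$. Set $\vartheta=\Phi(s_1)/2$, $u_1=1$ and $u_2=e^{j\vartheta}$.

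Take $C=\mathrm{Id}$ and

$$Z(s)=\operatorname{diag}\big(r_k+s\ell_k+z_c(s)\big)+m\,z_g(s)\mathbf 1\mathbf 1^\top,$$

where $z_c(s)$ and $z_g(s)$ are fixed RL impedances and $m>0$. Choose the references so that $i_k=I_ku_k$, $\mu_k=1$ is a steady state. Both constraints are active near it. The closed loop is then smooth, with $\mu$ determined by $\dot h_k=-\alpha_kh_k$, and the safe surface $h_1=h_2=0$ is locally invariant.

We seek a solution of the linearization in the rotating frame that is proportional to $e^{st}$, with $s>0$ real, and has $\delta i_k=ju_ky_k$ with $y\in\mathbb R^2\setminus\{0\}$. Then $\delta h_k=0$, so the linearized constraints hold. Eliminating $\delta\xi$ leaves

$$Z\,\delta i+\mathbf M\,\delta p=0,\qquad\delta p_k=\delta i_k+i_k\,\delta\mu_k,$$

with $Z$ and $\mathbf M$ evaluated at $s+j\omega$. Divide row $k$ by $ju_kM_k$. The imaginary part determines the real number $\delta\mu_k$. The real part reads

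$$J(s)y=0,\qquad J(s)=\mathrm{Id}+\big[\operatorname{Re}(\bar u_kZ_{kl}u_l/M_k)\big]_{k,l}.$$

For complex $a_1,a_2$ we have $\det[\operatorname{Re}(a_ku_l)]=-\operatorname{Im}(\bar a_1a_2)\operatorname{Im}(\bar u_1u_2)$. With $a_k=\bar u_kz_g/M_k$, this gives

$$\lim_{m\to\infty}\frac{\det J(s)}{m^2}=\frac{|z_g|^2}{|M_1M_2|}\,\sin\big(\vartheta-\Phi(s)\big)\sin\vartheta.$$

The limit is negative at $s_1$ and positive at some large $s_2$. For large $m$, the continuous function $\det J$ therefore vanishes between $s_1$ and $s_2$. This gives a positive eigenvalue whose eigenvector is tangent to the invariant surface.

Finally, suppose both angles equal $\psi$. Two steady states $(i,w)$ and $(i',w')$ satisfy $\operatorname{Re}[e^{-j\psi}(i-i')^H(w-w')]\ge0$ by the definition of $\Gamma_\psi$. They also satisfy $w-w'=-Z(j\omega)(i-i')$. By (2), this forces $i=i'$, and then $w=w'$ and the compensator states agree. ∎

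### 4.4 Proof of Theorem 4

*(a).* Since $\mu$ can be arbitrarily large, (12) shows that (7) holds exactly when $\cos(\psi-\beta)\ge\rho$ for every $\psi$ in the interval. Such a $\beta$ exists exactly when (8) holds, and then $\beta=\psi_0$ works. Theorem 1(a) gives the claim.

*(b), sufficiency.* For an inverter with angle $\psi_k$, let $\beta_k$ be the point closest to $\psi_0$ with

$$|\psi_k-\beta_k|\le\arccos\rho.\tag{15}$$

Condition (9) gives $|\beta_k-\psi_0|<\varepsilon$. In a steady state at loading $\rho$, put $d=i-i^*$. By (12), $\operatorname{Re}(e^{-j\beta_k}\bar d_kw_k)\ge0$. Divide by $\cos(\psi_0-\beta_k)$, sum over $k$, and use $w=-(a+j\omega)\Lambda d$. The result is $\operatorname{Re}(d^HD\Lambda d)\le0$, so $d=0$ by Lemma 3.

*(b), necessity.* Suppose (9) fails. Upper and lower signs below refer to $k=1$ and $k=2$. Put

$$\kappa_1=\frac{\kappa-1}{\kappa+1},\qquad\eta=\phi-\psi_0,\qquad\eta_k=\eta\pm\varepsilon,\qquad\beta_k=\psi_0\mp\varepsilon.$$

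Then $\cos\eta_1\cos\eta_2=\cos^2\eta-\sin^2\varepsilon=\kappa_1^2\cos^2\eta>0$. With sufficiently small filter impedances, the two-inverter grid

$$Z(j\omega)=e^{j\phi}\begin{bmatrix}1&\kappa_1\\\kappa_1&1\end{bmatrix}$$

belongs to $\mathcal G(a,\kappa)$. Let $d=(\kappa_1\cos\eta,\,-e^{-j\varepsilon}\cos\eta_1)$ and $w=-Z(j\omega)d$. Substitution gives

$$e^{-j\beta_k}\frac{w_k}{d_k}=-e^{j\eta_k}+e^{j\eta}\frac{\cos\eta_k}{\cos\eta}=\mp j\,\frac{\sin\varepsilon}{\cos\eta}.$$

The angles $\psi_k=\beta_k\mp\arccos\rho$ lie in the given interval, and $e^{-j\psi_k}w_k/d_k$ has argument $\mp\arcsin\rho$. Set

$$i_k=\frac{e^{\mp j\arcsin\rho}}{\sqrt{1-\rho^2}}\,d_k,\qquad I_k=|i_k|.$$

Then $w_k$ is a positive multiple of $e^{j\psi_k}i_k$, and $|i_k-d_k|=\rho I_k$. References that give $i^*=i-d$ therefore produce a latch-up.

*(c).* Choose $\beta_k$ by (15) and put $\theta_k=\psi_k-\beta_k$, so that $\cos\theta_k\ge\rho$.

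Under (8), every $\beta_k$ equals $\psi_0$, and we take $M_k=M_{\psi_0}$ from (5). Under (9), we take the complex-coefficient compensators

$$M_k(s)=\frac{s+a}{s-j\omega+\omega D_{kk}}.$$

Their poles are stable, since the diagonal of $\operatorname{He}(D\Lambda)\succ0$ gives $\operatorname{Re}D_{kk}>0$. They satisfy $\operatorname{He}(\mathbf M^{-1}Z)(j\Omega)=\omega\operatorname{He}(D\Lambda)$ for all $\Omega$. In both cases $\arg M_k(j\omega)=\beta_k$, so the offset filter has angle $\psi_k$, and Lemma 2 applies.

Let $\tilde\chi$ be the deviation from the nominal trajectory, on which $\xi=0$, and let $d=i-i^*$. Then $\dot{\tilde\chi}=\mathcal A\tilde\chi-\mathcal Bp$. By (11), $\mu_k>0$ only if $|i_k|>\rho'I_k$. On the safe set, $|i_k|(I_k-|i_k|)\le h_k$. Hence (6) gives

$$\begin{aligned}\operatorname{Re}(\bar d_kp_k)&\ge\mu_k|i_k|(|i_k|-\rho I_k)+\nu_k|i_k|(|i_k|\cos\theta_k-\rho I_k)\\&\ge\rho'(\rho'-\rho)I_k^2\mu_k-\nu_kh_k\ =\ \tau_k\dot\nu_k+\nu_kh_k.\end{aligned}$$

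The function $V=\frac12|\tilde\chi|_P^2+\sum_k\tau_k\nu_k$ therefore satisfies

$$\dot V\le-\lambda|\tilde\chi|_P^2-\sum_k\nu_kh_k.$$

In particular, solutions exist for all time.

Choose $\delta>0$ so that $|\tilde\chi|_P\le\delta$ implies $|i_k|\le\rho'I_k$ for all $k$. In that region each $h_k$ is bounded below by a positive constant. Thus $\dot V\le-\min\{\lambda\delta^2,cV\}$ along the trajectory for some $c>0$, and $V\to0$ exponentially. Eventually $\mu=0$, and (4) and (6) show that $w\to0$ exponentially as well. ∎

### 4.5 Proofs of the Lemmas

*Proof of Lemma 1.* By (10), $\dot h=q+\Pi\mu$, where $q$ is a smooth function of $(\chi,\nu,f)$ and $\Pi_{kl}=\operatorname{Re}[\bar i_k(\Lambda^{-1})_{kl}i_l]$. Let $S=\{k:\gamma_ki_k\ne0\}$.

For $k\notin S$ we have $\gamma_k\dot h_k=0$ and $h_k>0$, so (11) forces $\mu_k=0$. On $S$, divide the constraints by $\gamma_k$. Then (11) becomes the optimality condition for minimizing, over $\mu_S\ge0$, a quadratic function with Hessian $\Pi_{SS}\succ0$. By strong convexity the minimizer is unique and locally Lipschitz in the coefficients.

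At nearby points, keep the same $S$ and extend this minimizer by zero. The constraints outside $S$ remain strict by continuity, so this is the unique solution there too. Hence $\mu$ is locally Lipschitz.

If $h_k<0$, then $\gamma_k>0$ and (11) gives $\dot h_k>0$. So $h_k$ cannot become negative. Equation (6) is linear in $\nu_k$ with nonnegative forcing, so it preserves $\nu_k\ge0$. ∎

*Proof of Lemma 2.* Since $\mathcal{CB}=\Lambda^{-1}$ is invertible, the state space is the direct sum of $\operatorname{range}\mathcal B$ and $\ker\mathcal C$. In corresponding coordinates $(i,\zeta)$, system (10) with $f=0$ is

$$\Lambda\dot i=-H_{11}i-H_{12}\zeta-p,\qquad\dot\zeta=H_{21}i+H_{22}\zeta.$$

Thus $\mathbf M^{-1}Z=G^{-1}=s\Lambda+H(s)$, where $H(s)=H_{11}+H_{12}(s\,\mathrm{Id}-H_{22})^{-1}H_{21}$. The Schur complement formula gives

$$\det(s\,\mathrm{Id}-H_{22})=\det(s\,\mathrm{Id}-\mathcal A)\,\det(\Lambda G(s)).$$

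The right side is nonzero for $\operatorname{Re}s\ge0$, so $H_{22}$ is Hurwitz. As $j\Omega\Lambda$ is skew-Hermitian, $\operatorname{He}H(j\Omega)\succeq c\,\mathrm{Id}$ on $\mathbb R\cup\{\infty\}$.

We use the strict Kalman–Yakubovich–Popov lemma [18], which needs no controllability and extends to complex matrices by taking real and imaginary parts. It states that if $H_{22}$ has no imaginary eigenvalues and $\operatorname{He}H(j\Omega)\succ0$ on $\mathbb R\cup\{\infty\}$, then some Hermitian $P_2$ makes the form

$$\operatorname{Re}\big[\zeta^HP_2(H_{21}i+H_{22}\zeta)-i^H(H_{11}i+H_{12}\zeta)\big]$$

negative definite in $(i,\zeta)$. Setting $i=0$ shows that $P_2\succ0$, because $H_{22}$ is Hurwitz. The matrix $P=\operatorname{diag}(\Lambda,P_2)$ has the required properties for small $\lambda>0$.

For a common admissible $M$, identity (2) at $s=j\Omega$ gives

$$\operatorname{Re}\frac{d^HZd}{M}=\frac{x^HRx\,\operatorname{Re}M+x^HLx\,\Omega\operatorname{Im}M}{|M|^2}.$$

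Both $\operatorname{Re}M$ and $\Omega\operatorname{Im}M$ are nonnegative for all real $\Omega$. They never vanish together, and $M\to1$ as $|\Omega|\to\infty$. So $(\operatorname{Re}M+\Omega\operatorname{Im}M)/|M|^2$ has a positive lower bound. The hypothesis follows from $R,L\succ0$ and $|x|\ge|d|$. ∎

*Proof of Lemma 3.* Put $\eta=\phi-\psi_0$ and $\kappa_2=(\kappa-1)/(2\sqrt\kappa)$. Then $D=e^{j\eta}(\mathrm{Id}+jT)$ with $T=\operatorname{diag}(\tan(\psi_0-\beta_k))$, and

$$\|T\|<\tan\varepsilon=\frac{\cos\eta}{\sqrt{\sin^2\eta+\kappa_2^2}}.$$

For a unit vector $d$, write $\Lambda d=(d^H\Lambda d)(d+y)$ with $d^Hy=0$. The Kantorovich inequality [19] states that $|\Lambda d|\le\frac{1+\kappa}{2\sqrt\kappa}\,d^H\Lambda d$, so $|y|\le\kappa_2$. With $b=d^HTd$,

$$|d^HTy|\le|Td-bd|\,|y|\le\kappa_2\sqrt{\|T\|^2-b^2}.$$

The Cauchy–Schwarz inequality now gives

$$\frac{\operatorname{Re}(d^HD\Lambda d)}{d^H\Lambda d}\ge\cos\eta-b\sin\eta-\kappa_2\sqrt{\|T\|^2-b^2}\ge\cos\eta-\|T\|\sqrt{\sin^2\eta+\kappa_2^2}>0.\qquad∎$$

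## 5. Examples

### 5.1 A Stable Latch-Up

The latch-up just beyond the bound (8) can be attracting, even for two filters that are each globally stable in a fleet of their own. Two saturated unit currents separated by an angle $\Delta$ sum to only $2\cos(\Delta/2)$. If the nominal demand is larger, the shortfall can keep both limiters active.

Let $0\le\psi_1<\psi_2<\phi<\pi/2$. Put $\Delta=\psi_2-\psi_1$, $\vartheta_k=\phi-\psi_k$ and $m_k=\omega/\sin\vartheta_k$. Take

$$I_k=1,\qquad L=\ell\,\mathrm{Id}+\mathbf 1\mathbf 1^\top,\qquad R=aL,\qquad a=\omega\cot\phi.$$

Use the admissible compensators $M_k=(s+a)/(s+b_k)$ with $b_k=\omega\cot\vartheta_k$, which have angles $\psi_k$. Choose

$$i_1^*=i_2^*=(e^{j\vartheta_1}+e^{j\vartheta_2}+\delta)/2,\qquad\delta>0.$$

The loading tends to $\cos(\Delta/2)$ as $\delta\downarrow0$.

Realize the compensators as $\dot\xi_k=-b_k\xi_k+p_k$ and $w_k=\dot\xi_k+a\xi_k$. With $d=i-i^*$, the vector $Ld+\xi$ then decays at rate $a$. Where it vanishes and $i_k=e^{j\theta_k}$, the dynamics in the rotating frame reduce to

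$$\sum_lL_{kl}\cos(\theta_k-\theta_l)\,\dot\theta_l=-m_k\operatorname{Im}\big[e^{j(\vartheta_k-\theta_k)}(Ld)_k\big].$$

Near $\theta=\vartheta$ this equation is regular even at $\ell=0$. For $\ell=0$, the point $\theta=\vartheta$ is an equilibrium with $\mu_k=m_k\delta>0$. Its characteristic polynomial is

$$s^2\sin^2\Delta+s\big[\delta(m_1+m_2)+(m_2\sin\vartheta_1-m_1\sin\vartheta_2)\sin\Delta\big]+m_1m_2\delta(\delta+\cos\vartheta_1+\cos\vartheta_2).$$

All coefficients are positive because $0<\vartheta_2<\vartheta_1<\pi/2$. For small $\ell>0$ the equilibrium therefore persists, with $\mu_k>0$, and is exponentially stable. The remaining coordinates $Ld+\xi$ and $h_k$ decay at rates $a$ and $\alpha_k$. So this latch-up attracts all nearby safe states.

### 5.2 Headroom for a Mixed Fleet

Consider resistive and inductive limiters together, so that $\Delta=90^\circ$. By (8), such a fleet is free of latch-up on all RL grids exactly when the limits are at least $\sqrt2$ times the largest permitted nominal currents.

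With less headroom, the answer depends on coupling. Table 1 evaluates (9) for $\phi=80^\circ$. For $N\ge2$ inverters with equal branch impedances $z_f$ behind a shared line $z_g$ of the same angle, $\kappa=1+N|z_g|/|z_f|$.

**Table 1.** Value of $\kappa$ at which latch-up becomes possible, for $\Delta=90^\circ$ and $\phi=80^\circ$.

| Headroom $1/\rho$ | 1.05 | 1.1 | 1.2 | $\ge\sqrt2$ |
|---|---|---|---|---|
| Critical $\kappa$ | 10.7 | 20.1 | 66.2 | none |

## 6. Conclusions

For inverters with given voltage references, we characterized the local current limiters that avoid latch-up on every RL network at every safe loading. They act only at the limit and share one impedance angle. A safety filter with a common compensator of order at most two implements any such angle with a hard current limit and global convergence. Different compensators can be unstable together, so a specification of the fundamental-frequency response alone cannot guarantee interoperability on all RL networks.

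The counterexamples may require a grid that is weak relative to the filters, and they place no bound on source voltages. Theorem 4(b) quantifies the coupling needed for latch-up when X/R is uniform. Shunt capacitors, modulation limits, measurement delay and the stability of an outer synchronization loop are not covered and remain for future work.
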